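# The price of the merge context for linear temporal memories

Claude

*Autonomous unpublished manuscript*

**Abstract**

The merge self-organizing map (MSOM) remembers only its last winner. We determine, up to an arbitrarily small power, how many neurons suffice to compete with a quantizer that sees the exact history. Let the history be represented by a contractive linear memory in a Hilbert space, such as a fractal code or an exponentially weighted time window. For every codebook of $m$ prototypes of norm at most $D$, and all $\delta,\varepsilon>0$, we construct an MSOM with $O(m^{1+\delta}\log(2+D/\varepsilon))$ labeled neurons. On every input sequence its error is at most a constant times the sum of $\varepsilon$ and the error of the codebook. The constants depend only on $\delta$ and the contraction rate, not on the dimension or the data. The map reads zero-padded inputs in the case of windows and a memoryless encoding in general. Its weights are constructed rather than obtained by Hebbian training.

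The exponent $\delta$ cannot be removed. For fractal codes with decay $\beta>1/\sqrt2$, a constant error factor on all inputs can force polynomially more than $m$ states on every finite-state machine. In the $L_1$-norm this happens for all $\beta>1/2$, while $m$ states suffice in every norm for $\beta<1/2$. We also locate the threshold beyond which the known Hebbian fixed point can amplify noise without bound.

*Key words:* Self-organizing map, merge context, temporal Kohonen map, fractal encoding, temporal quantization error, finite automata, random projection.

## 1 Introduction

A sequence can be quantized in two ways. One can keep a real-valued description of the past, such as a time window or a leaky average, and compare it with prototypes at every step. Or one can discard the past and keep only the last winner. The temporal Kohonen map (TKM) and the recurrent SOM (RSOM) follow the first approach [2,18]. The merge SOM of Strickert and Hammer [15] follows the second. Its state is compact, but each decision rests on all earlier rounding decisions.

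Two results of [15] describe this model. If every entry of a training sequence has its own neuron, then the fractal encoding of the sequence is a stable fixed point of Hebbian learning without neighborhood cooperation. In addition, MSOM can simulate all finite automata, which TKM cannot. Neither result addresses the setting in which such maps are used, where a limited number of neurons must approximate many different histories. In particular, it does not follow that MSOM can quantize as well as the TKM or the time window that it is meant to replace.

This article asks the following question. *If $m$ prototypes describe the exact histories well, how many neurons does a map need that remembers only its winner?* We give three answers.

1. Storing the prototypes is not enough. For the customary merge parameter $\beta=1/2$, the fixed point of [15] can amplify a single input perturbation by an arbitrarily large factor (Theorem 1).
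2. Slightly more neurons are enough. For every contractive linear memory in a Hilbert space, $m^{1+\delta}$ neurons, times a logarithm of the resolution, achieve a constant error factor on all inputs and in all dimensions (Theorem 2). This is our main result. It is a statement about capacity, and it allows padding or memoryless encoding of the input.
3. For slowly decaying fractal codes, some polynomial overhead is unavoidable in the worst case, whatever finite-state model is used (Theorem 3).

## 2 Related Work

### *2.1 Recursive self-organizing models*

Context models and their capacities are compared in [8]. The temporal quantization error, which measures how well the winner determines earlier inputs, is used in [8,15,19]. Varsta et al. [18] analyze the leaky averages underlying TKM and RSOM, and Tiňo and Dorffner [16] quantize exactly computed fractal codes. Contractive recurrent models are known to have a Markovian organization [9,17]. These works do not compare the size of a recursive map with that of a static quantizer of similar accuracy.

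### *2.2 Finite-state approximation*

Finite-state quantization goes back at least to Gaarder and Slepian [7]. A contractive system can be approximated by storing its recent inputs [9] or by rounding its state to a grid [14]. The number of states then grows exponentially with the length of the window or with the dimension, even when a small codebook exists. Feng and Meng [6] exhibit a gap between describing a statistic and maintaining it, for window counts of a particular binary source. Here we bound this gap for arbitrary codebooks and inputs.

Our construction uses random projections [5,11], in the regime of low dimension and large distortion [12]. It also uses the updating of linear sketches [1] and exponentially spaced grids [10]. Random projections of recurrent systems appear in [4], where the states remain real-valued. The lower bound uses Shearer's entropy inequality [3].

## 3 The Merge Context as a Quantizer

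### *3.1 Definition of the merge context and of linear memories*

An MSOM has neurons $i$ with weights $w^i$ and contexts $c^i$ in a Euclidean space, and parameters $\alpha,\beta\in(0,1)$. The winner $I_t$ for the input $x_t$ minimizes

$$(1-\alpha)\,|x_t-w^i|^2+\alpha\,|\bar c_t-c^i|^2,\qquad\text{where}\quad \bar c_{t+1}=(1-\beta)\,w^{I_t}+\beta\,c^{I_t},$$

and $\bar c_1$ is a fixed initial descriptor. Ties are broken by any fixed rule. The lattice does not enter this computation, so our results apply to merge neural gas as well.

**Definition 1** *A* linear memory *with rate $\rho<1$ consists of a normed space $H$ and linear maps $A:H\to H$ and $B:\mathbb R^d\to H$ with $\|A\|\le\rho$. Its values are*

$$z_0=0,\qquad z_t=Az_{t-1}+Bx_t .$$

*It is* Euclidean *if $H$ is a real Hilbert space. A Euclidean memory* displays its input *if $B$ is an isometry and $B^*A=0$, so that $x_t=B^*z_t$.*

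There are three main examples.

- The *fractal code* is $z_t=\beta z_{t-1}+(1-\beta)x_t$. If sequences are preceded by zeros, then a TKM or RSOM with decay $\beta$ selects the weight nearest to $z_t$.
- The *pair code* is $(x_t,z_{t-1})$, with $z_t$ the fractal code. This is what an MSOM neuron is meant to store. Its rate is $(\beta^2+(1-\beta)^2)^{1/2}$.
- The *weighted window* is $(x_t,\rho x_{t-1},\rho^2x_{t-2},\dots)\in\ell^2(\mathbb R^d)$.

The last two display their input.

**Definition 2** *A* machine *has finitely many states, an initial state, an arbitrary transition function that reads inputs from $\mathbb R^d$, and a label in $H$ for each state. Let $e_t$ be the distance from $z_t$ to the label of the state reached after $x_t$. For a finite codebook $P\subset H$, let $q_t=\operatorname{dist}(z_t,P)$. The machine* matches $P$ with factor $K$ at resolution $\varepsilon$ *if every finite input sequence satisfies*

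$$\|e\|\le K(\|q\|+\varepsilon),$$

*both when $\|\cdot\|$ is the maximum over time and when it is the root mean square over time.*

An MSOM with labeled neurons is a machine whose states are its neurons and one initial state. This remains true if each input is first encoded by one or several vectors, as in the automata simulation of [15]. The quantity $q_t$ is the smallest error that any method with output set $P$ can achieve, even with full access to the past.

### *3.2 Noise at the Hebbian fixed point*

The fixed point of [15] has one neuron $(x_t,z_{t-1})$ for each entry of a training sequence, where $z_t$ is the fractal code. It processes that sequence without error. We call it the *exact map* of the sequence. Put

$$\lambda=\Big(\beta^2+\frac{\alpha(1-\beta)^2}{1-\alpha}\Big)^{1/2}.$$

**Theorem 1** *Consider an MSOM with $\bar c_1=0$. Let $E_t=|\bar c_{t+1}-z_t|$, and let $r_t^2=\min_i\,\big((1-\alpha)|x_t-w^i|^2+\alpha|z_{t-1}-c^i|^2\big)$.*

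*(a) Every input satisfies $E_t\le(\beta+\lambda)E_{t-1}+\lambda r_t/\sqrt\alpha$. Thus the error is amplified by at most a constant factor if $\beta+\lambda<1$.*

*(b) Assume $\beta+\lambda>1$. For every $K$ there is a scalar training sequence whose exact map has $E_t>K$ at some time, once the first entry of the sequence is increased by $1$.*

The proof is given in Appendix A. Since $\lambda>\beta$, case (b) includes all $\beta\ge1/2$, whatever the choice of $\alpha$. The same perturbation moves the true fractal code by less than $1$.

### *3.3 Capacity of the merge context*

Rounding to the nearest prototype can double the error already present. Rounding to a fine grid avoids this, but takes exponentially many neurons in the dimension. The following theorem avoids both costs.

**Theorem 2** *For $\rho\in(0,1)$ and $\delta\in(0,1]$ there is a constant $K\le\exp(c(\rho)/\delta)$ with the following property. Take any Euclidean linear memory with rate $\rho$, and any codebook $P$ with $0\in P$ and at most $m$ prototypes, all of norm at most $D$. Take any $\varepsilon>0$ and $\alpha,\beta\in(0,1)$. Then there is an MSOM with parameters $\alpha,\beta$ and at most*

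$$K\,m^{1+\delta}\log(2+D/\varepsilon)$$

*labeled neurons that matches $P$ with factor $K$ at resolution $\varepsilon$.*

*At time $t$ the map reads one vector $\operatorname{enc}(x_t)$, which depends only on $x_t$. If the memory displays its input, then $\operatorname{enc}(x)$ is $x$ followed by $O_{\rho,\delta}(\log(m+1))$ zeros.*

The proof is given in Appendix B. Each neuron stores a prototype and a *sketch* of the memory in about $\delta\log m$ dimensions, where fine rounding costs only a factor $m^\delta$. A projection to so few dimensions distorts the codebook by a large constant. The map therefore decodes the sketch only once every $k$ steps, when the contraction $\rho^k$ outweighs this distortion.

Between decodings, the error of the prototype may grow exponentially. The winner rule gives it a weight that shrinks at the same speed, so it cannot corrupt the sketch. The rule also keeps the sketch close to the projection of the stored prototype. This is why storing both costs little more than storing one.

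We next show that the factor $m^\delta$ is necessary.

**Theorem 3** *(a) For a linear memory with rate $\rho<1/2$ in any norm, every codebook $P\ni0$ is matched with factor $1/(1-2\rho)$ at resolution $0$ by a machine with $|P|$ states.*

*(b) Let $1\le r<\infty$, $2^{-1/r}<\beta<1$ and $K\ge1$. There is $\delta>0$ such that, for infinitely many $m$, the following holds for the fractal code with decay $\beta$ in some space $(\mathbb R^n,\|\cdot\|_r)$. There is a codebook of $m$ prototypes, containing $0$ and of norms at most $m^2$, such that every machine with at most $m^{1+\delta}$ states has an input with*

$$q_1\le1,\qquad q_t=0\ \ (t\ge2),\qquad \max_t e_t>K .$$

*One can take $\delta=\exp(-O_{r,\beta}(K^{c}))$ with $c=r/\log_2(2\beta^r)$.*

The proof is given in Appendix C. For part (b), we consider the differences between memory values that a machine confuses. A suitable codebook forces the number of these differences to be nearly squared at every step. Eventually they cannot all be short.

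A machine that matches the codebook of (b) with factor $K/2$ at resolution $1$ thus needs more than $m^{1+\delta}$ states. The logarithm in Theorem 2 is only $O(\log m)$ for this codebook. For Euclidean fractal codes with $\beta>1/\sqrt2$, the two theorems therefore fit together: every constant error factor requires a positive exponent $\delta$, and every positive exponent permits a constant error factor. For the $L_1$-norm, which is used in the automata simulation of [15], Theorem 3 places the threshold for linear size at exactly $\beta=1/2$.

## 4 Applications

### *4.1 Time windows*

Fix a sequence $x_1,\dots,x_T$ with $|x_t|\le1$, preceded by zeros. Assign the time steps to classes, and let $\mu_j(t)$ be the mean of $x_{s-j}$ over all $s$ in the class of $t$. The weighted temporal quantization error of the assignment is

$$\frac1T\sum_{t=1}^T\sum_{j\ge0}\rho^{2j}\,|x_{t-j}-\mu_j(t)|^2 .$$

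Let $Q_m$ be its minimum over all assignments to $m$ classes. No model with $m$ possible winners does better, whether it uses windows, recurrence or the whole sequence.

**Corollary** *If $Q_m>0$ and $\delta\in(0,1]$, there is an MSOM on zero-padded inputs with $O_{\rho,\delta}(m^{1+\delta}\log(2+1/Q_m))$ neurons whose winners have weighted temporal quantization error $O_{\rho,\delta}(Q_m)$.*

*Proof.* Apply Theorem 2 to the weighted window. Let $P$ consist of $0$ and the optimal class means, and take $D=(1-\rho^2)^{-1/2}$ and $\varepsilon=\sqrt{Q_m}$. Replacing each label by the mean over the times at which its neuron wins cannot increase the squared error. □

### *4.2 TKM, RSOM and noise*

Applied to the fractal code, Theorem 2 shows that MSOM reproduces the accuracy of any TKM or RSOM with $m$ neurons, up to a constant factor and the resolution, at nearly the same size. This complements the separation of the models in [15]. The encoding used here is a static quantizer with at most $m^2$ prototypes. It can be avoided at the price of the exponent $2+\delta$, by applying the theorem to the pair code with prototypes $((p'-\beta p)/(1-\beta),\,p)$ for $p,p'\in P$.

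Theorem 2 also removes the instability of Theorem 1. Take the neurons of an exact map, together with $0$, as a codebook for the pair code. Changing every input by at most $\sigma$ moves the pair code by at most $\sqrt2\,\sigma$. The constructed map then has error at most $K(\sqrt2\,\sigma+\varepsilon)$ at all times, for every $\beta\in(0,1)$.

## 5 Conclusions

For contractive linear memories in Hilbert space, keeping only the winner costs an arbitrarily small power of the codebook size, a logarithm of the resolution and a constant factor in accuracy. For slowly decaying fractal codes, no finite-state model can dispense with this power.

The constants in Theorem 2 are far too large for practice, and we do not show that Hebbian learning finds the constructed maps. For Euclidean fractal codes with $\beta>1/\sqrt2$, the best exponent $\delta$ for a large factor $K$ lies between $\exp(-K^{O(1)})$ and $O(1/\log K)$; its order is open. So is the necessity of any overhead for weighted windows, and for Euclidean fractal codes with $1/2\le\beta\le1/\sqrt2$.

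## A Proof of Theorem 1

Write $|(w,c)|_\alpha^2=(1-\alpha)|w|^2+\alpha|c|^2$ and $M(w,c)=(1-\beta)w+\beta c$. By the Cauchy–Schwarz inequality, $M$ has operator norm $\lambda/\sqrt\alpha$ with respect to $|\cdot|_\alpha$.

(a) The winner is within $|\cdot|_\alpha$-distance $r_t+\sqrt\alpha E_{t-1}$ of $(x_t,\bar c_t)$. Moreover, $M(x_t,\bar c_t)-z_t=\beta(\bar c_t-z_{t-1})$. Applying $M$ to the winner gives the claim.

(b) Choose $\mu\in(0,1)$ with $\beta+\mu\lambda>1$. Put $g_t=(1-\beta)(\beta+\mu\lambda)^{t-1}$, and choose $T$ with $g_T>K+1$. Let $u\in\mathbb R^2$ satisfy $|u|_\alpha=1$ and $Mu=\lambda/\sqrt\alpha$. The training sequence starts with $x_t=tN$ for $1\le t\le T$, where $N$ is large. With $z_t$ its fractal code, define

$$n_1=(x_1+1,0),\qquad n_t=(x_t,\ z_{t-1}+g_{t-1})+\mu\sqrt\alpha\,g_{t-1}u\quad(2\le t\le T).$$

We make each $n_t=(w,c)$ a neuron of the exact map by appending three entries. The first is a huge number, the second brings the fractal code to $c$, and the third is $w$. The neurons of the first two entries have a huge weight and a huge context, respectively, so they do not win in what follows.

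Now increase $x_1$ by $1$. The first winner is $n_1$, which gives $\bar c_2=z_1+g_1$. Suppose that $\bar c_t=z_{t-1}+g_{t-1}$. The target $(x_t,\bar c_t)$ has distance $\mu\sqrt\alpha\,g_{t-1}$ from $n_t$ and distance $\sqrt\alpha\,g_{t-1}$ from $(x_t,z_{t-1})$. All other neurons are farther away if $N$ is large. Hence $n_t$ wins, and $\bar c_{t+1}=Mn_t=z_t+g_t$.

The fractal code of the perturbed input differs from $z_T$ by less than $1$. Therefore $E_T>K$. □

## B Proof of Theorem 2

We define a winner rule, bound its error, and then realize it by an MSOM. We may assume $\rho\ge1/2$. Put

$$\eta=\frac{1-\rho}{16},\qquad \gamma=\frac{\delta}{\ln(1+4/\eta)}\le1,\qquad U=e^{16/\gamma}.$$

Let $k$ be the least integer with $8U\big(\frac{1+\rho}2\big)^k\le1$, and put

$$K_0=2^{k+4}U,\qquad R=2K_0k(D+\varepsilon),\qquad \theta_j=\rho^k\eta^j .$$

Both $k$ and $\ln U$ are $O_\rho(1/\delta)$. By enlarging $m$ we may assume $m\ge k+1\ge3$, which costs at most a factor $(k+1)^2$ in the number of neurons. Let $n=\lceil\gamma\ln m\rceil$.

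### *B.1 Increments, projections and grids*

Let $p_t\in P$ be nearest to $z_t$, with $p_0=0$. Put $h_t=q_t+q_{t-1}$, with $q_0=0$. We distinguish two cases.

- In the *general case*, let $X=\{p'-Ap:p,p'\in P\}$. Let $u(x)$ be an element of $X$ nearest to $Bx$, and put $u_t=u(x_t)$.
- In the *display case*, where the memory displays its input, let $X=\{BB^*p:p\in P\}$ and $u_t=BB^*p_t$.

We have $Bx_t=z_t-Az_{t-1}$, and in the display case also $Bx_t=BB^*z_t$. In both cases it follows that

$$|Bx_t-u_t|\le h_t,\qquad |f_t|\le2h_t\quad\text{for } f_t=p_t-Ap_{t-1}-u_t. \tag{1}$$

Let $F$ consist of the vectors $A^iv$ with $0\le i\le k$ and

$$v\in(P-P)\cup(X-X)\cup(P-AP-X).$$

Then $|F|\le3m^5$. There are linear maps $\Pi:H\to\mathbb R^n$ and $\Pi':H\to\mathbb R^{n'}$, with $n'=O(\log m)$, such that

$$|v|\le|\Pi v|\le U|v|,\qquad \tfrac12|v|\le|\Pi'v|\le|v|\qquad(v\in F). \tag{2}$$

The map $\Pi'$ comes from the Johnson–Lindenstrauss lemma [11], which embeds $N$ vectors linearly into $O(\log N)$ dimensions while preserving their norms within a factor $2$.

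For $\Pi$, take a matrix $G$ with independent $N(0,1/n)$ entries on the span of $F$. For $v\ne0$, the ratio $|Gv|^2/|v|^2$ has the law of $\chi_n^2/n$. The Chernoff bound for its tail beyond $s$, on either side of $1$, is $(se^{1-s})^{n/2}$. For $s=1/U$ and for $s=U$ this is at most $(e/U)^{n/2}\le m^{-7.5}$. Since $6m^5m^{-7.5}<1$, some realization of $\Pi=\sqrt U\,G$ satisfies (2). Both maps are extended by zero on the orthogonal complement of the span of $F$.

Put $\Pi_j=\Pi A^{k-j}$ for $0\le j\le k$. Thus $\Pi_jA=\Pi_{j-1}$ and $\Pi_k=\Pi$.

For each $s=2^i\varepsilon$ with $0\le i\le\lceil\log_2(R/\varepsilon)\rceil$, choose an $(\eta s/2)$-net of the ball of radius $s$ in $\mathbb R^n$. By the volume bound, $(1+4/\eta)^n$ points suffice. The union $Z$ of these nets satisfies

$$|Z|\le(1+4/\eta)\,m^\delta\,\big(2+\log_2(R/\varepsilon)\big),\qquad \operatorname{dist}(v,Z)\le\eta(|v|+\varepsilon)\quad(|v|\le R). \tag{3}$$

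### *B.2 The winner rule*

The neurons are the triples $(j,p,y)$ with *phase* $1\le j\le k$, prototype $p\in P$ and sketch $y\in\Pi_jp+Z$. There are at most $km|Z|$ of them, as required.

Each neuron has a label and passes a triple to the next step. A neuron of phase $j<k$ has label $p$ and passes on itself. A neuron of phase $k$ has as its label a prototype $p^*$ minimizing $|\Pi p^*-y|$, and it passes on $(0,p^*,\Pi_0p^*)$. The initial triple is $(0,0,0)$.

Given the passed triple $(j-1,\bar p,\bar y)$ and the input $x$, the winner is a neuron $(j,p,y)$ of phase $j$ that minimizes

$$U^2|Bx-u|^2+\theta_j^2\,|\Pi'(A\bar p+u-p)|^2+|\bar y+\Pi_ju-y|^2 . \tag{4}$$

Here $u=u(x)$ in the general case, and $u=BB^*p$ in the display case.

### *B.3 The error*

Consider a step $t$ of phase $j$ with winner $(j,p,y)$. Define

$$E=|y-\Pi_jp_t|,\qquad \Psi_j=E+\theta_j|p-p_t| ,$$

and correspondingly, for the triple passed to this step,

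$$\bar E=|\bar y-\Pi_{j-1}p_{t-1}|,\qquad \Psi_{j-1}=\bar E+\theta_{j-1}|\bar p-p_{t-1}| .$$

Put $v=\bar y+\Pi_ju_t-\Pi_jp_t$. By (1) and (2),

$$|v|\le\bar E+2Uh_t,\qquad |A\bar p+u_t-p_t|\le|\bar p-p_{t-1}|+2h_t . \tag{5}$$

Assume for now that $|v|\le R$, and let $\zeta\in Z$ be nearest to $v$. The neuron $(j,p_t,\Pi_jp_t+\zeta)$ uses $u=u_t$ in both cases. By (1), (2), (3) and (5), the square root of its score (4) is at most

$$Uh_t+\theta_j\big(|\bar p-p_{t-1}|+2h_t\big)+\eta\big(\bar E+2Uh_t+\varepsilon\big)\ \le\ \Delta:=\eta\Psi_{j-1}+2Uh_t+\eta\varepsilon .$$

Hence each of the three terms in the score of the winner is at most $\Delta^2$.

The first term gives $U|u-u_t|\le\Delta+Uh_t\le2\Delta$. By (2), also $|\Pi_j(u-u_t)|\le2\Delta$. The third term now gives

$$E\le\Delta+2\Delta+|v|\le\bar E+4\Delta .$$

The second term, together with (2) and (5), gives

$$\theta_j|p-p_t|\le\theta_j|p-A\bar p-u|+\theta_j|u-u_t|+\theta_j|A\bar p+u_t-p_t|\le2\Delta+\Delta+\Delta .$$

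Adding the two estimates yields

$$\Psi_j\le(1+8\eta)\Psi_{j-1}+16U(h_t+\varepsilon). \tag{6}$$

Let $\Gamma_t$ be the distance from the label at time $t$ to $p_t$, with $\Gamma_0=0$. Consider the block of $k$ steps following a time $\tau$ divisible by $k$, and put $S_j=\sum_{i=1}^j(h_{\tau+i}+\varepsilon)$. By (2), the block starts with $\Psi_0\le2U\rho^k\Gamma_\tau$. We have $\rho(1+8\eta)\le(1+\rho)/2$ and $1+8\eta\le2$. So (6) and the choice of $k$ give

$$\Psi_j\le\tfrac14\Gamma_\tau+K_0S_j\qquad(0\le j\le k). \tag{7}$$

It remains to justify the assumption $|v|\le R$. Suppose that $h_{\tau+i}\le D$ for all $i\le j$. Since $\Gamma_\tau\le2D$, induction with (5) and (7) shows that

$$|v|\le D+K_0k(D+\varepsilon)+2UD\le R$$

at each of these steps. Thus (7) is valid. For $j<k$ it gives $\Gamma_{\tau+j}\le\Psi_j/\theta_k$. For $j=k$, the choice of $p^*$ and (2) give

$$\Gamma_{\tau+k}\le|\Pi(p^*-p_{\tau+k})|\le2E\le2\Psi_k .$$

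If instead $h_{\tau+i}>D$ for some $i\le j$, then trivially $\Gamma_{\tau+j}\le2D\le2S_j$. In all cases,

$$\Gamma_{\tau+j}\le\theta_k^{-1}(\Gamma_\tau+2K_0S_j),\qquad \Gamma_{\tau+k}\le\tfrac12\Gamma_\tau+2K_0S_k .$$

Iterating over blocks, with $\kappa=2^{-1/k}$, we obtain

$$e_t\le q_t+\Gamma_t\le q_t+8K_0\theta_k^{-1}\sum_{s=1}^t\kappa^{t-s}(q_s+q_{s-1}+\varepsilon).$$

Since $\sum_{i\ge0}\kappa^i\le2k$, the triangle inequality gives $\|e\|\le K(\|q\|+\varepsilon)$ in both norms of Definition 2. The factor is $O(kK_0\theta_k^{-1})=\exp(O_\rho(1/\delta))$.

### *B.4 Realization by the merge context*

**Lemma** *For finitely many neurons $i$, let $a_i\in\mathbb R^{d'}$, $\varphi_i,\psi_i\in\mathbb R^N$ and $b_i\in\mathbb R$ be given, and let $\varphi_0\in\mathbb R^N$. For all $\alpha,\beta\in(0,1)$ there is an MSOM of dimension $d'+N+1$ whose winner for the input $(\xi,0,0)$ minimizes*

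$$|\xi-a_i|^2+|\varphi_{i'}-\psi_i|^2+b_i .$$

*Here $i'$ is the previous winner, and $i'=0$ at the start.*

*Proof.* With $\mu=\sqrt{(1-\alpha)/\alpha}$ and real numbers $s_i$, set

$$c^i=(0,\mu\psi_i,s_i),\qquad w^i=\Big(a_i,\ \frac{\mu(\varphi_i-\beta\psi_i)}{1-\beta},\ -\frac{\beta s_i}{1-\beta}\Big),\qquad \bar c_1=(0,\mu\varphi_0,0).$$

The descriptor after the winner $i'$ is $((1-\beta)a_{i'},\mu\varphi_{i'},0)$. Up to a term independent of $i$, the MSOM distance divided by $1-\alpha$ is

$$|\xi-a_i|^2+|\varphi_{i'}-\psi_i|^2+\frac{\mu^2|\varphi_i-\beta\psi_i|^2}{(1-\beta)^2}+\Big(\frac{\beta^2}{(1-\beta)^2}+\frac1{\mu^2}\Big)s_i^2 .$$

Choose $s_i$ so that the last two terms sum to $b_i$ plus a large common constant. □

Let $\Lambda$ be large. If a neuron $i'$ or the initial state passes on $(j-1,\bar p,\bar y)$, put

$$\varphi_{i'}=(\theta_j\Pi'A\bar p,\ \bar y,\ j\Lambda).$$

*Display case.* For $i=(j,p,y)$ and $u=BB^*p$, put

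$$a_i=B^*p,\qquad \psi_i=(\theta_j\Pi'(p-u),\ y-\Pi_ju,\ j\Lambda),\qquad b_i=0 .$$

Apply the lemma with $\xi=x$, after dividing all vectors $\varphi$ and $\psi$ by $U$. For neurons of the correct phase, the resulting score is (4) divided by $U^2$. A neuron of a wrong phase loses to a neuron of the correct phase with the same $p$, once $\Lambda$ is large. This holds uniformly in $x$, because both neurons have the same $a_i$. The padding has $n+n'+2$ coordinates.

*General case.* Put $\chi_j=(\theta_j\Pi'u(x),\Pi_ju(x))$ and $\xi=(\chi_1,\dots,\chi_k)$. For $i=(j,p,y)$, put $\omega_i=(\theta_j\Pi'p,y)$, $\psi_i=(\omega_i,j\Lambda)$ and $b_i=-|\omega_i|^2$. Let $a_i$ equal $\omega_i$ in block $j$ and zero elsewhere. We use the identity

$$|a+\chi-\omega|^2=|a-\omega|^2+|\chi-\omega|^2-|\omega|^2+2\langle a,\chi\rangle .$$

It shows that, among neurons of the correct phase, the score of the lemma differs from (4) by a common term. Since $\xi$ takes finitely many values, a large $\Lambda$ excludes all other phases. □

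## C Proof of Theorem 3

### *C.1 Part (a)*

The states and labels are the prototypes, and the initial state is $0$. From $p$, the machine moves to a prototype nearest to $Ap+Bx_t$. The latter vector is within $\rho e_{t-1}$ of $z_t$, and hence within $q_t+\rho e_{t-1}$ of $P$. Thus $e_t\le2\rho e_{t-1}+q_t$, which proves the claim.

For the Euclidean fractal code, this machine is the MSOM with $\alpha=\beta$ and $w^i=c^i=p^i$.

### *C.2 The codebook for part (b)*

Let $T$ be the least integer with $(2\beta^r)^T\ge8(2K)^r$. Then $T\ge3$. Put $\nu=2^{T+3}$, and for a large integer $\ell$ put

$$n=2^\nu\ell,\qquad L=2^{T-3}\ell=\frac{\nu\ell}{64},\qquad s=\ell^{-1/r},\qquad \delta=2^{-\nu-1}.$$

This $\delta$ has the stated order. Define

$$N_t=2^{\,2^{t-1}\nu\ell+16L}\quad(0\le t\le T),\qquad \theta_{t+1}=\frac{2^{8L}}{N_t}\quad(0\le t<T).$$

Then $\theta_t^{-2}=N_t$ for $1\le t\le T$. Moreover,

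$$\theta_t^4\,2^{n-L}\ge2^{n-\nu^2\ell}\ge2^{0.9n}. \tag{8}$$

A *shape* is a translation class of $j$-tuples of distinct points of $\{0,1\}^n$, where $1\le j\le4$. A shape with $\sigma$ non-constant coordinates has exactly $2^{n-\sigma}$ realizations in the cube.

For $1\le t\le T$ there is a set $C_t\subset\{0,1\}^n$ with two properties:

- **(i)** every shape of $j$ points has at most $2\theta_t^j2^n$ realizations in $C_t$;
- **(ii)** every shape of two points with $\sigma\le L$ has at least $\frac12\theta_t^22^{n-L}$ realizations in $C_t$.

To see this, include each point independently with probability $\theta_t$. Changing one point alters the number of realizations of a shape by at most $4$. McDiarmid's inequality [13] states that a function of $N$ independent variables, each affecting it by at most $c$, deviates from its mean by more than $a$ with probability at most $2\exp(-2a^2/(Nc^2))$. A deviation of $2^{0.6n}$ therefore has probability at most $2\exp(-2^{0.2n}/8)$. There are at most $4\cdot2^{4n}$ shapes, so a union bound and (8) give (i) and (ii) for large $\ell$.

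Let $C_0=\{0\}$ and $\theta_0=2^{-n}$. Let $W$ be the first unit vector multiplied by $2+2K\beta^{-T}/s$. The codebook consists of the points

$$\pi_t(a,b)=s\beta^t(a+bW),\qquad 0\le t\le T,\quad a\in C_t,\quad b\in\{0,\dots,\theta_t^{-1}-1\}.$$

We call $b$ the *copy* and use the notation $\pi_t(a,b)$ for all $a\in\{0,1\}^n$. For fixed $t$, points of different copies are more than $2K$ apart.

By (i), the size of the codebook satisfies $2^n\le m\le(2T+1)2^n$. For large $\ell$, all prototypes have norm at most $m^2$, and $m^{1+\delta}\le2^{n+\ell}$.

### *C.3 Confused differences*

Call an input sequence *admissible* if $q_1\le1$ and all later $q_t$ vanish. Suppose that a machine with at most $2^{n+\ell}$ states has error at most $K$ on all admissible sequences. We derive a contradiction. Note that a suitable input takes the fractal code from any value to any other.

Let $V_t$ be the set of $v\in\{0,\pm1\}^n$ for which two admissible sequences of length $t+1$ end in the same state, with fractal codes differing by $s\beta^tv$. Both codes are within $K$ of the same label. For $t\le T$, the number of nonzero entries of any $v\in V_t$ is therefore at most

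$$(2K)^r\beta^{-rT}\ell\le L .$$

Consequently,

$$|V_T|\le(2en/L)^L\le2^{2\nu L}<N_T . \tag{9}$$

We prove by induction that $|V_t|>N_t$ for all $t\le T$, which contradicts (9).

For a given $t$, say that a state *serves* the copy $b$ if some admissible sequence of length $t+1$ ends in this state with a code of the form $\pi_t(a,b)$. No state serves two copies. Hence, for each $t$, some copy is served by at most $\theta_t2^{n+\ell}$ states.

For $t=0$, take such a copy $b$. It is served by at most $2^\ell$ states. Each of the $\binom n\ell\ge2^{\nu\ell}$ vectors $a$ with $\ell$ ones gives an admissible first code $\pi_0(a,b)$. At least $2^{(\nu-1)\ell}$ of these lead to the same state. Therefore

$$|V_0|\ge2^{(\nu-1)\ell}>2^{3\nu\ell/4}=N_0 .$$

For the induction step, choose $V\subset V_t\setminus\{0\}$ with $|V|=N_t$. Write $\theta=\theta_{t+1}$, $C=C_{t+1}$ and $V'=V_{t+1}$. Suppose, contrary to the claim, that $|V'|\le N_{t+1}=\theta^{-2}$. Fix a copy $b$ that is served at stage $t+1$ by at most $\theta2^{n+L}$ states.

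An *edge* is a pair $(a_1,a_2)\in C^2$ with $a_1-a_2\in V$. By (ii) and $\theta|V|=2^{8L}$, there are at least $\theta2^n\,2^{7L-1}$ edges.

For each edge, take two sequences witnessing that $a_1-a_2\in V_t$. Append to both the input that moves the second code to $\pi_{t+1}(a_2,b)$. The first code then moves to $\pi_{t+1}(a_1,b)$. Both extended sequences are admissible, and they end in the same state. Assign the edge to this state.

By the Cauchy–Schwarz inequality, the number of ordered pairs of edges assigned to a common state is at least

$$\frac{(\theta2^n\,2^{7L-1})^2}{\theta2^{n+L}}=\theta2^n\,2^{13L-2}. \tag{10}$$

In each such pair $(a_1,a_2),(a_3,a_4)$, all differences $a_i-a_j$ belong to $V'$.

### *C.4 Counting pairs of edges*

We bound the number of possible shapes by Shearer's inequality [3]. In its weighted form, it states that the entropy of a finite family of random variables is at most a weighted sum of the entropies of subfamilies, provided that every variable is covered with total weight at least $1$.

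Choose a shape uniformly from the class being counted. For each non-constant binary column $\omega$, let $Y_\omega$ be the set of coordinates in which the points of the shape form the column $\omega$. The family $(Y_\omega)$ determines the shape.

For two points $a_i,a_j$, consider the subfamily of those $Y_\omega$ with $\omega_i\ne\omega_j$. It is determined by $a_i-a_j$ and by at most two further bits for each of the at most $L$ nonzero entries of that difference. Its entropy is thus at most $\log_2|V|+2L$ if the two points form one of the given edges, and at most $\log_2|V'|+2L$ otherwise.

*Four distinct points.* Give weight $1/2$ to each of the two edges and weight $1/4$ to each of the four other pairs. We check the three types of column:

- A column separating one point from the others has total weight $1$.
- A column separating $\{1,2\}$ from $\{3,4\}$ has total weight $1$.
- Every other non-constant column has total weight $3/2$.

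So there are at most $2^{4L}|V||V'|$ shapes.

*Three distinct points.* The edges can share a point in four ways. For each of these, give weight $1/2$ to each of the three pairs of points. Every non-constant column separates exactly two pairs. So there are at most $2^{4L}|V||V'|^{1/2}$ shapes for each way.

*Two distinct points.* The second edge equals the first or its reverse. This gives at most $2|V|$ possibilities.

By (i), the number of pairs of edges counted in (10) is at most

$$2\cdot2^n\,|V|\,\Big(2^{4L}\theta^4|V'|+4\cdot2^{4L}\theta^3|V'|^{1/2}+2\theta^2\Big)\ \le\ 14\,\theta2^n\,2^{12L},$$

where we used $\theta|V|=2^{8L}$ and $\theta^2|V'|\le1$. For $L\ge6$ this contradicts (10). Hence $|V_{t+1}|>N_{t+1}$, which completes the induction and the proof. □
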